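# Lower Bound on Scaling Parameter for Structured Regular LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the binary erasure channel, the waterfall of the unstructured $(b,d)$-regular LDPC ensemble of length $n$ is a Gaussian curve of width $\alpha/\sqrt n$, where $\alpha$ is given by covariance evolution. In this paper, we show for $b,d\ge3$ that $\alpha$ is optimal in a large class of structured ensembles. The edges are divided arbitrarily into pools, each with its own check nodes, and are permuted at random only within pools. Each pool must be much larger than $\log n$ times the number of variable node types that it meets. In a window of order $n^{-1/2}$ about any point tending to the threshold, every limit of the ensemble-average block erasure probability is a mixture of translates of the unstructured curve. Conversely, every such mixture occurs.

## I. Introduction

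Low-density parity-check (LDPC) codes go back to Gallager [1]. On the binary erasure channel (BEC), they can be decoded by the peeling algorithm (PA) of Luby et al. [2], which recovers one bit at a time from a check node of residual degree one.

Amraoui et al. [3] showed that the block erasure probability of a regular ensemble follows a Gaussian curve near the threshold $\epsilon^*$. Its width is described by a scaling parameter $\alpha$. A formula for $\alpha$ was found from the variance of the decoder's messages [4]. Nozaki, Kasai and Sakaniwa derived it by solving covariance evolution, first for regular [5] and then for irregular ensembles [6]. For terminated spatially coupled chains, scaling laws with numerically determined parameters were proposed in [7], [8].

Each of these results concerns a particular family of ensembles. They do not say whether another arrangement of the same nodes has a steeper waterfall. The only general lower bound that we know comes from the fluctuation of the number of erasures (see [3]) and equals $\sqrt{\epsilon^*(1-\epsilon^*)}$. For $(3,6)$-regular codes this is $0.495$, whereas $\alpha\approx0.560$.

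In this paper, we close this gap for the structured regular ensembles of Section II, and we determine all their limiting block erasure curves. These ensembles may have nearly $n/\log n$ interacting parts, each fluctuating far more than the width of the waterfall. We therefore do not solve their covariance evolution. Instead, we construct a schedule of PA that learns essentially one number about the check nodes of most parts. All results concern ensemble averages.

The form of our theorem is modeled on Hájek's convolution theorem in statistics [9]. Ahlberg and Steif [10] showed that, for general monotone Boolean functions with arbitrary scaling, every nondegenerate limit curve occurs. We borrow the idea of an algorithm that reveals little from Schramm and Steif [11], and the product structure of transcripts from communication complexity [12]. Martingales for residual degrees similar to ours appear in [13].

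## II. Scaling Law and Structured Ensembles

In this section, we recall the scaling law and define the ensembles.

Fix $b,d\ge3$ and let $g(x):=1-(1-x)^{d-1}$. The threshold is $\epsilon^*:=\min_{0<x\le1}x/g(x)^{b-1}$. Since $xg'(x)/g(x)$ decreases strictly from 1 to 0, the minimum is attained at a single point $x^*\in(0,1)$. With $y^*:=g(x^*)$, we have

$$x^*=\epsilon^*(y^*)^{b-1},\qquad (b-1)x^*g'(x^*)=y^*.\tag{1}$$

Let $G$ be a standard Gaussian variable and $Q(z):=\Pr[G>z]$. The block erasure probability $P_B$ of the unstructured ensemble satisfies [3], [5]

$$P_B\Big(\epsilon^*+\frac z{\sqrt n}\Big)\to Q\Big(-\frac z\alpha\Big),\qquad \alpha:=\epsilon^*\sqrt{\frac{b-1}b\Big(\frac1{x^*}-\frac1{y^*}\Big)}.\tag{2}$$

A *structured ensemble* has $n$ variable nodes with $b$ sockets each. The $\xi:=bn$ sockets are partitioned into *pools*. Pool $c$ has $N_c$ variable sockets and owns $N_c/d$ check nodes of degree $d$. Its variable and check sockets are matched uniformly at random, independently of the other pools. Multiple edges are allowed and are counted with multiplicity. The *weight* of pool $c$ is $\pi_c:=N_c/\xi$.

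The *type* of a variable node is the list of the pools of its sockets. Let $K_c$ be the number of types that meet pool $c$. A sequence of ensembles with $n\to\infty$ is *admissible* if

$$\min_c\frac{N_c}{K_c\log n}\to\infty .$$

Nothing else is assumed about the number, sizes or interconnection of the pools.

A stopping set is a set of variable nodes to which no check node is joined by exactly one edge. Under any schedule, PA leaves unrecovered the largest stopping set $U$ of erased nodes. A *criterion* is a function $f$ from sets of variable nodes to $[0,1]$, and may depend on $n$. We write $P_f(\epsilon):=\mathbb E f(U)$, averaged over the ensemble and the BEC($\epsilon$). The increasing criteria $I_{\{U\ne\emptyset\}}$ and $|U|/n$ give the block and bit erasure probabilities.

## III. Waterfall Curves of Structured Ensembles

The following theorem is our main result. It is proved in Section III-C.

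**Theorem 1.** Take an admissible sequence, any criteria $f$, and any $\epsilon_n\to\epsilon^*$. Every subsequence has a further subsequence along which

$$P_f(\epsilon_n+z/\sqrt n)\to\mathbb E\,\Psi(z+\alpha G)\qquad\text{for all }z\in\mathbb R,$$

for some measurable $\Psi:\mathbb R\to[0,1]$. If the criteria are increasing, then $\Psi$ can be taken nondecreasing. In that case the limit equals

$$\mathbb E\,Q\Big(\frac{S-z}\alpha\Big)\tag{3}$$

for a random variable $S\in[-\infty,\infty]$ with distribution function $\Psi$.

### A. Scaling parameter $\alpha$

**Corollary 1.** Let $\Gamma$ be a limit curve in Theorem 1, not identically 0 or 1. Then

$$|Q^{-1}(\Gamma(z))-Q^{-1}(\Gamma(z'))|\le|z-z'|/\alpha .$$

If the criteria are increasing and $\Gamma(z)=\nu Q(-z/\alpha')$ with $\nu,\alpha'>0$, then $\alpha'\ge\alpha$.

*Proof.* Regard $\Psi$ as a test between $N(z,\alpha^2)$ and $N(z',\alpha^2)$. The first claim is then the Neyman–Pearson lemma. In the second claim, $\Psi$ is nondecreasing with supremum $\nu$, so the same argument applies to $\Psi/\nu$. ∎

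By (2), both bounds are attained.

### B. Examples of Structured Ensembles

A single pool gives the unstructured ensemble. Gallager's ensemble has $b$ pools, each holding one socket of every node. The tail-biting version of the chain in [7], with $M$ nodes per position, is admissible whenever $M/\log n\to\infty$.

Non-Gaussian curves do occur. By Lemma 5 below, two separate pools of equal size give $S=-\alpha|G|$. If they are joined by about $t\sqrt n$ nodes, where $t\to\infty$ slowly, then $S=+\alpha|G|$. The latter curve lies below (2) at every $z$. Thus structure can move the waterfall favorably, although it cannot sharpen it.

### C. Proof of Theorem 1

We isolate a channel fluctuation $X$ and a check node fluctuation $Y$ with $\mathrm{Var}(X+Y)=\alpha^2$. We then show that the decoding result depends on the check node fluctuations only through $Y$, and on $(X,Y)$ only through $X+Y$.

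#### 1) Decoding process

We reveal the matchings during decoding. Let $E_c$ be the number of unmatched check sockets of pool $c$. The degree of a check node now means its number of unmatched sockets. There are two kinds of *moves* at a pool.

- In a *hit*, a socket of a removed variable node is matched to a uniform unmatched check socket. The *outcome* $D$ is the degree of that check node just before the hit.
- In a *shot*, the socket of a check node of degree one is matched to a uniform unmatched variable socket.

We give the received nodes independent uniform times $\tau\in[0,1]$ and remove them in this order, with $b$ hits each. After that, a *round* of PA at pool $c$ is a shot at $c$, followed by the $b-1$ hits of the recovered node.

Define $x_c$ and $y_c$ as follows. Both start at 1. A hit at $c$ multiplies $x_c$ by $1-1/E_c$, and a shot at $c$ multiplies $y_c$ by $1-1/E_c$. Hence $E_c=N_cx_cy_c$, and a hit lowers $x_c$ by $1/(N_cy_c)$.

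Let $R_{c,j}$ be the number of unmatched sockets on check nodes of degree $j$. Put $\mathbf R_c:=(R_{c,j})_{j=2}^d$ and $H_c:=\sum_{j\ge2}R_{c,j}$. Shots do not change $\mathbf R_c$. A hit has outcome $j$ with probability $R_{c,j}/E_c$, and then adds

$$\mathbf v_j:=(j-1)\mathbf e_{j-1}-j\mathbf e_j$$

to $\mathbf R_c$. Here $\mathbf e_2,\dots,\mathbf e_d$ are the unit vectors and $\mathbf e_0=\mathbf e_1=0$.

Let $A$ be the invertible matrix with columns $\mathbf v_2,\dots,\mathbf v_d$, and let $x^A:=e^{A\ln x}$. Differentiation verifies that

$$(x^{-A})_{ji}=\binom{i-1}{j-1}x^j(1-x)^{i-j}.\tag{4}$$

Put $\mathbf r(x):=x^{-A}\mathbf e_d$, whose entries sum to $xg(x)$. The vector $\mathbf Z_c:=x_c^A\mathbf R_c/N_c$ starts at $\mathbf e_d$. The conditional mean of $\mathbf v_D$ is $A\mathbf R_c/E_c$. So, while $E_c/N_c$ is bounded below, a hit changes $\mathbf Z_c$ by

$$N_c^{-1}x_c^A\big(\mathbf v_D-\mathbb E[\mathbf v_D\mid\text{past}]\big)+O(N_c^{-2}).\tag{5}$$

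For a type $v$, let $M_v$ be its size and $V_v$ its number of remaining nodes. Let $y_v$ be the product of $y_c$ over its $b$ sockets.

**Lemma 1.** Let $\epsilon$ stay in a compact subset of $(0,1)$. The following hold for every schedule.

(a) For each $\kappa>0$ there is $C$ such that, for all $s>0$,

$$\Pr\Big[\sup_{x_c\ge\kappa}|\mathbf R_c/N_c-\mathbf r(x_c)|>s\Big]\le Ce^{-s^2N_c/C}.$$

(b) For each $\theta>0$ there is $C$ such that, with probability tending to one, $|V_v-\epsilon M_vy_v|\le\theta M_v+C\log n$ for all types, before and after every round.

*Proof.* (a) Until $\mathbf Z_c$ leaves a small fixed ball about $\mathbf e_d$, the condition $x_c\ge\kappa$ gives $E_c\ge H_c\ge\kappa^2N_c/2$. There are at most $N_c$ hits, so Azuma's inequality applies to (5).

(b) We may assume that $\theta<\epsilon$ and $M_v>C\log n$. By Hoeffding's inequality, $V_v/y_v$ starts within $\theta M_v/4$ of $\epsilon M_v$, except with probability $e^{-\Omega(M_v)}$. Stop when this deviation exceeds $\theta M_v/2$ or when $y_v<\theta/2$. Until then, $E_c\ge V_v=\Omega(M_v)$ at each pool of $v$.

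A shot at a pool holding $k$ of the $b$ sockets lowers $V_v$ by one with probability $kV_v/E_c$. It multiplies $y_v$ by $(1-1/E_c)^k$. The increment of $V_v/y_v$ is therefore $O(1)$, with conditional mean $O(1/E_c)$ and variance $O(M_v/E_c)$. The sum of $1/E_c$ over these shots is $O(1)$, because $y_v$ stays bounded below.

Freedman's inequality [14] now bounds the probability of stopping by deviation by $e^{-\Omega(M_v)}$. For large $C$, we can sum over the types. Once $y_v<\theta/2$, both $V_v$ and $\epsilon M_vy_v$ stay below $\theta M_v$. ∎

By admissibility, there is a *good event* of probability tending to one on which, uniformly in the pool and the time,

$$R_{c,1}/N_c=x_c\big(y_c-g(x_c)\big)+o(1)\qquad(x_c\ge\kappa),\tag{6}$$

$$x_cy_c=\frac\epsilon{N_c}\sum_{s\in c}y_{v(s)}+o(1)\qquad\text{(between rounds)}.\tag{7}$$

Here $\kappa>0$ is any fixed number and $v(s)$ is the type of socket $s$. We include the estimates of Lemma 1 in this event. We also include $x_c=1-(1-\epsilon)\tau+o(1)$ during the removal of the received nodes, which follows from Hoeffding's inequality.

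For fixed $\epsilon<\epsilon^*$, (6) and (7) let us lower all $y_c$ together to any positive level. For fixed $\epsilon>\epsilon^*$, they show that no $y_c$ can be the first to cross $y^*$. So the waterfall of an admissible sequence always lies at $\epsilon^*+o(1)$.

#### 2) Gaussian limit

From now on $\epsilon=\epsilon_n$. Put

$$w(y):=\epsilon^*y^{b-1},\qquad \bar y(x):=\min\{1,(x/\epsilon^*)^{1/(b-1)}\}.$$

Fix a small $\rho>0$. In *Stage I*, we remove the received nodes and then perform rounds at a pool with the largest $y_c$, until $w(y_c)\le x^*+\rho$ for all $c$.

On the good event all $y_c$ agree up to $o(1)$. So (7) gives $x_c=w(y_c)+o(1)$ during these rounds, and (6) shows that the rounds are possible. Throughout Stage I we thus have $y_c=\bar y(x_c)+o(1)$, and a hit at $x_c=x$ has outcome law $p_x+o(1)$, where

$$p_x(j):=\frac{r_j(x)}{x\bar y(x)}\quad(j\ge2),\qquad p_x(1):=1-\frac{g(x)}{\bar y(x)}.$$

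For functions $a(x,j)$, define

$$\langle a,a'\rangle:=\int_{x^*}^1\mathrm{Cov}_{p_x}\big(a(x,\cdot),a'(x,\cdot)\big)\,\bar y(x)\,dx .$$

A *test function* is bounded, is piecewise continuous in $x$, and vanishes for $x\le x^*+\rho$ for some $\rho>0$. For a hit, let $\tilde a$ be $a(x_c,D)$ minus its conditional mean. Summing over the hits of Stage I at $c$, put

$$W_c[a]:=N_c^{-1/2}\sum\tilde a,\qquad W[a]:=\sum_c\sqrt{\pi_c}\,W_c[a].$$

Decreasing $\rho$ changes $W[a]$ only by $o_P(1)$. Let $X$ be $\sqrt n$ times the difference between the fraction of erasures and $\epsilon_n$.

Condition on the channel output and apply the martingale central limit theorem [15]. The conditional variances are Riemann sums for $\|a\|^2$. Hence the $W[a]$ become jointly Gaussian with covariance $\langle\cdot,\cdot\rangle$, independent of $X$. The limiting variance of $X$ is $\sigma^2:=\epsilon^*(1-\epsilon^*)$.

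Pass to a subsequence along which $(f(U),X,W)$ converges in law on a countable dense set of test functions. By continuity in $L^2$, it converges on all test functions, and the limiting $W$ extends to their closure. We keep the letters $X$ and $W$ for the limits. Let $F$ be the conditional expectation of the limit of $f(U)$ given $(X,W)$. It does not depend on the schedule after Stage I.

Put $h_u(x,j):=\mathbf 1^{\mathsf T}(x/u)^A\mathbf v_j\,I_{\{x>u\}}$ and $h:=h_{x^*}$. By (5), at the end of Stage I,

$$\frac{H_c-N_cx_cg(x_c)}{\sqrt{N_c}}=W_c[h_{x^*+\rho}]+o_P(1).\tag{8}$$

We have $h(x,1)=0$. From $A\mathbf r(u)=-u\mathbf r'(u)$ and (1), we also have

$$\sum_jp_x(j)h(x,j)=-\frac\mu{x\bar y(x)},\qquad\mu:=\frac{b\,x^*y^*}{b-1}.\tag{9}$$

Define $Y:=(\epsilon^*\sqrt b/\mu)\,W[h]$.

**Lemma 2.** $\mathrm{Var}(X+Y)=\alpha^2$.

*Proof.* Let $J(x)$ count how many of $d$ independent uniform variables lie below $x$, and put $J^*:=J(x^*)I_{\{J(x^*)\ge2\}}$. As $x$ decreases, $\mathbb E[J^*\mid J(x)]$ is a martingale. By (4), it jumps by $h(x,j)$ when $J$ falls from $j$ to $j-1$. For $j\ge2$, such jumps have intensity $d\,r_j(x)/x$.

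The second-moment part of $\|h\|^2$ is therefore $\mathrm{Var}(J^*)/d$, and (9) gives the rest. Omitting the stars,

$$\|h\|^2=xy+(d-1)x^2-dx^2y^2-\mu^2\Big(\frac{b-1}{bxy}+\frac1{b\epsilon}-1\Big).$$

Hence

$$\sigma^2+\mathrm{Var}\,Y=\epsilon^2\frac{b-1}b\Big\{(b-1)(d-1)(y^{-2}-1)+1-\frac1{xy}\Big\}.$$

By (1), $(b-1)(d-1)=y(1-x)/(x(1-y))$. The expression in braces then equals $1/x-1/y$. ∎

#### 3) Schedule after Stage I

Put $m(y):=(w(y)+g^{-1}(y))/2$. Then $w\le m\le g^{-1}$, with equality only at $0$ and $y^*$. Also $m(y)\le y$.

Fix a small $\delta>0$. A pool is *exhausted* if $x_c<\delta^2$, and *safe* if $\delta^2\le x_c<m(y_c)-\delta$. After Stage I, we use the following schedule.

- If some pool is safe, perform a round at the first safe pool.
- Otherwise we are at a *pause*. Ask every pool whether it has a check node of degree one, and perform a round at the first that has one. Halt if there is none.

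We also ask this question of the chosen pool before every round outside a pause, including those of Stage I. We abort if that answer is negative. By (6), we do not abort on the good event.

**Lemma 3.** Fix small $\rho,\eta>0$. Call a pool *caught* if, at some pause, it is not exhausted and $\eta\le y_c\le y^*-\rho$. On the good event and for large $n$, the total weight of the caught pools is bounded by a quantity that tends to zero with $\delta$.

*Proof.* Define a Markov chain on the pools, with matrix $\Pi$. From $c$, choose a uniform variable socket of $c$, choose uniformly another socket of the same node, and move to its pool. This chain is reversible with stationary law $\pi$. Put $\hat y_c:=0$ if $c$ is exhausted and $\hat y_c:=y_c$ otherwise. These numbers never increase.

Call a variable node *stranded* if it is still present when one of its pools becomes exhausted. At most $\delta^2\xi$ nodes are ever stranded. Let $e'_c$ be the fraction of the sockets of $c$ that lie on such nodes, and put $e_c:=2\delta+e'_c/\delta$. Then $\sum_c\pi_ce_c\le(b+2)\delta$.

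We claim that at every pause

$$(\Pi w(\hat y))_c\ge m(\hat y_c)-e_c\qquad\text{for all }c.\tag{10}$$

This is trivial if $\hat y_c<\delta$. Otherwise, apply Lemma 1(b) to the types with no exhausted pool. The inequality of arithmetic and geometric means gives

$$x_cy_c\le y_c(\Pi w(\hat y))_c+e'_c+o(1).$$

Since $c$ is not safe, $x_c\ge m(y_c)-\delta$, and (10) follows.

Let $\gamma>0$ be the minimum of $m-w$ on $[\eta/2,y^*-\rho]$, and put $\beta:=w(\eta)-w(\eta/2)$. Fix an integer $T$. By Markov's inequality, all pools outside a set of weight $2T(b+2)\delta/\beta$ satisfy

$$\sum_{i<T}(\Pi^ie)_c\le\beta/2.\tag{11}$$

Let $k(c)$ be the index of the first pause at which $\hat y_c\le y^*-\rho$, or $\infty$ if there is none. Take a caught pool $c$ that satisfies (11), and fix the vector $\hat y$ at pause $k(c)$. Then $\hat y_c\ge\eta$.

Run the chain from $C_0=c$. Let $T_0$ be the first $i$ with $\hat y_{C_i}<\eta/2$, and let $\nu$ count the $i<\min(T_0,T)$ with $k(C_i)\le k(c)$. Optional stopping and (10) give

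$$w(\eta/2)+\Pr[T_0>T]\ \ge\ w(\eta)+\gamma\,\mathbb E\nu-\beta/2 .$$

Hence $\Pr[T_0>T]\ge\beta/2$ and $\mathbb E\nu\le1/\gamma$. So, with probability at least $\beta/4$, at most $K:=4/(\beta\gamma)$ of the times $0\le i<T$ have $k(C_i)\le k(c)$.

Now consider the two-sided stationary chain. Call a time $i$ *low* if at most $2K$ times $i'$ with $|i'-i|<T$ have $k(C_{i'})\le k(C_i)$. Given $C_0$, the past and the future are independent copies of the chain. So time 0 is low with probability at least $(\beta/4)^2$ whenever $C_0$ is a pool as above.

On the other hand, at most $2K$ of any $T$ consecutive times are low. To see this, apply the definition to the low time with the largest $k$. Thus $\Pr[0\text{ is low}]\le2K/T$, and the caught pools have weight at most

$$\frac{32K}{\beta^2T}+\frac{2T(b+2)\delta}\beta .$$

Take $T=\lceil\delta^{-1/2}\rceil$. ∎

Put $x^-:=m(y^*-2\rho)=x^*-O(\rho)$. Fix $\kappa\in(0,x^-/3)$ and take $\eta=\kappa/2$. The *fall* of pool $c$ is the period in which $\kappa<x_c\le x^-$. Its *bottleneck* is the period between Stage I and the fall.

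Suppose that $\delta$ is small, the good event holds, and $c$ is not caught. At a pause with $x_c>\kappa$, (6) gives $y_c\ge\eta$. Hence $y_c>y^*-\rho$ and $x_c\ge m(y_c)-\delta>x^-$. So no pause, and in particular no halt, occurs during the fall of $c$. Moreover,

$$x_c\le m(y_c)\quad\text{throughout the fall.}\tag{12}$$

Indeed, the most recent shot at $c$ either was safe or left $y_c\ge y^*-2\rho$.

#### 4) Proof that only $X$ and $Y$ matter

**Lemma 4.** $F=\Psi_2(X,Y)$ for some measurable $\Psi_2:\mathbb R^2\to[0,1]$.

*Proof.* Generate the process from independent sources. The source $\omega_0$ gives the channel output, the times $\tau$, and the choices made by shots. The source $\omega_c$ gives the outcomes of the hits at $c$.

The *replies* of a pool are its answers, together with the value of $H_c$ at the end of Stage I. Let the transcript $\mathcal T$ consist of $\omega_0$ and all replies. It determines $X$, the sequence of moves at each pool and, unless we abort, $U$.

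Given $\omega_0$, the values of $(\omega_c)_c$ that produce a given list of replies form a product set. Hence the $\omega_c$ are conditionally independent given $\mathcal T$.

Fix a test function $a$ with $\langle a,h\rangle=0$, and take $\rho$ so small that $a$ vanishes for $x\le x^*+2\rho$. With the product taken over the hits of Stage I at $c$, put

$$\Lambda_c:=\prod\big(1+\tilde a/\sqrt\xi\big),\qquad L_c:=\frac{\Lambda_c-1}{\sqrt{\pi_c}},\qquad u_c:=\mathbb E[L_c\mid\mathcal T].$$

The $L_c$ are centered martingales without common jumps, so they are orthogonal. By conditional independence, so are the $u_c$. By Burkholder's inequality, their fourth moments are bounded in terms of $\sup|a|$ only.

We shall show that

$$\limsup_{n\to\infty}\sum_c\pi_c\,\mathbb Eu_c^2\tag{13}$$

can be made arbitrarily small by choosing first $\rho$, then $\kappa$, and then $\delta$ small. By the bound on fourth moments, it suffices to treat $\sum_c\pi_c\mathbb E|u_c|$. Here $\mathbb E|u_c|=\mathbb E[L_c\phi]$, where $\phi$ is a function of $\mathcal T$ with $|\phi|\le1$.

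Call the history of pool $c$ *normal* if the following hold.

- Its moves in Stage I obey the estimates for $x_c$ and $y_c$ in part 2), and that stage is completed.
- If its fall starts, then the fall is completed and satisfies (12).
- All its answers in these two periods are positive.

Normality is determined by $\mathcal T$. By Lemma 3, the expected weight of the other pools is as small as we wish. By the Cauchy–Schwarz inequality, we may therefore set $\phi=0$ on histories that are not normal.

Now fix all sources except $\omega_c$, and drop the index $c$. The moves at the pool are determined by its earlier answers, and $\phi$ is a function of its replies. With positive answers, the moves of Stage I form a fixed list. The moves of the fall also form a fixed list once the earlier replies are given. We may assume that these lists are normal, since otherwise $\phi=0$. Along them, a negative answer has probability $o(1)$ by Lemma 1(a). The following estimates are uniform in the lists and in $\phi$.

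*(i) Smoothing.* Suppose that, along the last $\theta N$ hits of a fixed list, the predicted probabilities

$$q(j):=r_j(x)/(xy)\quad(j\ge2),\qquad q(1):=1-g(x)/y$$

are bounded below. Draw these outcomes independently from $q$ instead of from their true law. By Lemma 1(a), the expected $\chi^2$-divergence per hit is $O(1/N)$. By the chain rule for relative entropy and Pinsker's inequality, the joint law of the past and these outcomes changes by $O(\sqrt\theta)+o(1)$ in total variation.

After this change, each hit is, with probability bounded below, a fair choice between the outcomes 1 and $j$. So translating the sum of the $\mathbf v_D$ by $\mathbf v_j$ changes its law by $O((\theta N)^{-1/2})$. The vectors $\mathbf v_2,\dots,\mathbf v_d$ are a basis of the lattice that contains $\mathbf R$.

Now take any function of the final $\mathbf R$ bounded by 1, and condition on the past before these hits. The result is within $O(\sqrt\theta)+o(1)$ in $L^1$ of a function of the current $\mathbf R/\sqrt N$. That function is bounded by 1 and has Lipschitz constant $O(\theta^{-1/2})$. If the original function depends only on $H$, so does the new one.

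*(ii) The fall.* By (12), $g(x)/y$ is at most the supremum of $g(m(s))/s$ over $0<s\le y^*-2\rho$. This ratio is below 1 and tends to $1/2$ as $s\to0$. So $q(1)$ is bounded below during the fall by a constant that depends on $\rho$ but not on $\kappa$.

Start the fall from any state with $|\mathbf R-N\mathbf r(x)|\le B\sqrt N$. By (5), the estimate used in (i) holds from this state too, with constants depending on $B$ and $\kappa$. Consider the change of $\sqrt N\mathbf Z$ up to the last $\theta N$ hits of the fall. Along subsequences, it converges to a centered Gaussian vector. Its covariance $\Sigma$ depends on the list but not on the starting state.

For a vector $\mathbf u$, put $\lambda_j:=\mathbf u^{\mathsf T}x^A\mathbf v_j$. Then $\mathbf u^{\mathsf T}A=(\lambda_2,\dots,\lambda_d)\,x^{-A}$. So (4) and the Cauchy–Schwarz inequality give

$$|\mathbf u|^2\le Cx^2\sum_{j\ge2}x^j\lambda_j^2 .$$

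Since $\lambda_1=0$, the variance of $\lambda_D$ under $q$ is at least $q(1)\sum_{j\ge2}q(j)\lambda_j^2$. There are $Ny\,dx$ hits per interval $dx$. For small $\theta$, it follows that

$$\mathbf u^{\mathsf T}\Sigma\mathbf u\ \ge\ c_\rho\int_{2\kappa}^{3\kappa}\sum_{j\ge2}x^j\lambda_j^2\,\frac{dx}x\ \ge\ c'_\rho\,\kappa^{-2}|\mathbf u|^2,$$

where $c_\rho,c'_\rho>0$ do not depend on $\kappa$ or $\theta$.

Two starting states therefore lead to Gaussian laws within $O_\rho(B\kappa)$ in total variation. Apply (i), let $N\to\infty$, and then let $\theta\to0$. The conditional expectations of $\phi$ from the two states differ by $O_\rho(B\kappa)+o(1)$.

By Lemma 1(a), the starting state violates the bound $B\sqrt N$ with probability $O(B^{-2})$. Take $B=\kappa^{-1/3}$. The conditional expectation of $\phi$ at the start of the fall is then within $O_\rho(\kappa^{2/3})+o(1)$ in $L^1$ of a function $\phi_1$ of the earlier replies. If decoding ends before the fall, we put $\phi_1:=\phi$.

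*(iii) The bottleneck.* This period contains $O(\rho N)$ hits, all with $x$ near $x^*$. Keep the true probability $1-H/E$ of the outcome 1, but replace the law of $D$ given $D\ge2$ by $r_j(x)/(xg(x))$. As in (i), the joint law changes by $O(\sqrt\rho)$.

After this change, the evolution of $H$ and the answers $I_{\{E>H\}}$ depend on Stage I only through its final $H$. So the conditional expectation of $\phi_1$ at the end of Stage I is within $O(\sqrt\rho)$ in $L^1$ of a function $\phi_2(H)$.

*(iv) Stage I.* Apply (i) to $\phi_2$, with $\theta$ small in terms of $\rho$. We obtain a bounded Lipschitz function of $(H-Nxg(x))/\sqrt N$ at a level $x=u$ close to $x^*+\rho$. At this level $L_c$ is already determined.

By (5), this normalized $H$ and $W_c[a]$ are asymptotically jointly Gaussian with covariance $\langle h_u,a\rangle$. This covariance tends to zero with $\rho$, while $\|h_u\|\to\|h\|>0$. Expanding $\ln\Lambda_c$ gives

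$$L_c=\pi_c^{-1/2}\Big(e^{\sqrt{\pi_c}\,W_c[a]-\pi_c\|a\|^2/2}-1\Big)+o_P(1).$$

Along subsequences on which $\pi_c$ converges, $L_c$ thus becomes a centered function of the Gaussian limit of $W_c[a]$. Gebelein's inequality [16] states that functions of two jointly Gaussian variables have no larger absolute correlation than the variables themselves. So the covariance of $L_c$ with our Lipschitz function tends to zero with $\rho$.

All functions in (ii)–(iv) are bounded by 1. An $L^1$ error $s$ therefore changes their covariance with $L_c$ by $O(\sqrt s)$. This proves that (13) is arbitrarily small.

To finish, put $\Lambda:=\prod_c\Lambda_c$. Conditional independence gives

$$\mathbb E[\Lambda\mid\mathcal T]=\prod_c(1+\sqrt{\pi_c}\,u_c).$$

By (13) and orthogonality, both $\sum_c\sqrt{\pi_c}u_c$ and $\sum_c\pi_cu_c^2$ are small in probability. So this product is close to 1 in probability. It is nonnegative with mean 1, so it is also close to 1 in $L^1$.

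Furthermore, (8), conditional independence and bounded fourth moments give

$$\mathbb E\,\mathrm{Var}(W[h_{x^*+\rho}]\mid\mathcal T)=\sum_c\pi_c\,\mathbb E\,\mathrm{Var}(W_c[h_{x^*+\rho}]\mid\mathcal T)\to0 .$$

Thus $f(U)$, $X$ and $W[h_{x^*+\rho}]$ are functions of $\mathcal T$ up to $o_P(1)$. The variable $\Lambda$ is bounded in $L^2$ and converges jointly with them to $e^{W[a]-\|a\|^2/2}$. Let $n\to\infty$ and then $\rho\to0$. For every bounded Lipschitz $\chi$, we obtain

$$\mathbb E\big[F\,\chi(X,Y)\,e^{W[a]-\|a\|^2/2}\big]=\mathbb E[F\,\chi(X,Y)].$$

Since $W[a]$ is independent of $(X,Y)$, the difference $F-\mathbb E[F\mid X,Y]$ is orthogonal to all $\chi(X,Y)e^{W[a]}$. The test functions orthogonal to $h$ are dense in $h^\perp$, so these products span a dense subspace of $L^2$. The difference therefore vanishes. ∎

#### 5) Proof that only $X+Y$ matters

Fix $z\in\mathbb R$ and $t\ge0$. Put

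$$\ell:=\ln\frac{1+\epsilon^*}{2\epsilon^*},\qquad\theta:=\frac t{\epsilon^*\ell\sqrt n}.$$

Run the process at $\epsilon=\epsilon_n+z/\sqrt n$ with one modification. At each removal with $\tau\ge1/2$, with probability $\theta$, a uniform socket of the removed node is forced onto a uniform check node of degree one in its pool. Its other sockets make ordinary hits. We switch the modification off if some $R_{c,1}/E_c$ is below a sufficiently small constant during this period.

We compute the limit of $\mathbb Ef(U)$ in this process in two ways.

First we use its likelihood ratio with respect to the original process. The change of channel contributes $e^{zX/\sigma^2-z^2/(2\sigma^2)}$ in the limit. Each removal with $\tau\ge1/2$ contributes

$$1+\frac\theta b\sum_s\Big(\frac{E_c}{R_{c,1}}I_s-1\Big).$$

Here $s$ runs over the sockets of the node, $c$ is the pool of $s$, and $I_s$ indicates that $s$ lands on a check node of degree one. All degrees and counts are taken just before the removal. By (6), the product of these factors converges to $e^{tW[a_0]-t^2\|a_0\|^2/2}$, where

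$$a_0(x,j):=\frac{I_{\{j=1\}}\,I_{\{\epsilon^*<x<(1+\epsilon^*)/2\}}}{\sqrt b\,\epsilon^*\ell\,p_x(1)}.$$

The limiting ratio has mean one. So the ratios are uniformly integrable, and the modification is switched off with probability $o(1)$. By (9), $\mathrm{Cov}(W[a_0],Y)=1$. Lemma 4 now shows that the limit is

$$\Gamma(z,t):=\mathbb E\,\Psi_2(X+z,Y+t).$$

In particular, $P_f(\epsilon_n+z/\sqrt n)\to\Gamma(z,0)$. The same holds if $z$ is replaced by $z+o(1)$.

For the second computation, note that each remaining node is removed at rate $\lambda(\tau):=(1-\epsilon)/(1-(1-\epsilon)\tau)$. For $\tau\ge1/2$, the forced removals have exactly the law of rounds of PA performed at each pool $c$ at rate $\theta\lambda E_c/b$. Such rounds never remove a node of a remaining stopping set, so they do not affect $U$. The other removals form a BEC with erasure probability

$$\epsilon\exp\Big(\theta\int_{1/2}^1\lambda(\tau)\,d\tau\Big)=\epsilon_n+\frac{z+t+o(1)}{\sqrt n}.$$

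Hence $\Gamma(z,t)=\Gamma(z+t,0)$ for $t\ge0$, and by analyticity for all $t$. Gaussian convolution is injective on bounded functions. So $\Psi_2$ is invariant almost everywhere under translation by $(t,-t)$, which means that $F=\Psi(X+Y)$. With Lemma 2, this proves the first assertion of Theorem 1.

#### 6) Proof of monotonicity

Let $f$ be increasing. Compare the states after the outcomes 1 and $j\ge2$ of a hit. The second is obtained from the first by detaching one socket from a check node of degree $j$ and making it a check node of degree one. This operation creates no stopping set. So the outcome 1 maximizes the conditional expectation of $f(U)$.

Take $x^*<x_1<x_2<x_3<\epsilon^*$ and $a_1:=I_{\{j=1,\ x_1<x<x_2\}}$. Let $Y'$ be the part of $Y$ that comes from $x>x_3$. On the good event, all hits with $x_c>x_3$ precede all hits with $x_c<x_2$. Each increment of $W[a_1]$ has nonnegative conditional covariance with $f(U)$. So, for bounded continuous $\chi\ge0$, the limit satisfies

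$$\mathbb E\big[\Psi(X+Y)\,\chi(X+Y')\,W[a_1]\big]\ge0 .$$

The pair $(W[a_1],Y-Y')$ is independent of $X+Y'$ and has positive covariance by (9). Gaussian integration by parts shows that $s\mapsto\mathbb E\Psi(s+Y-Y')$ has a nonnegative derivative. As $x_3\to x^*$, the variance of $Y-Y'$ tends to zero. Hence $\Psi$ agrees almost everywhere with a nondecreasing right-continuous function. This completes the proof of Theorem 1. ∎

## IV. Realization of All Mixtures

In this section, we show that (3) is the only restriction on the block erasure curve.

**Theorem 2.** For every random variable $S\in[-\infty,\infty]$, there are an admissible sequence and $\epsilon_n\to\epsilon^*$ such that $P_B(\epsilon_n+z/\sqrt n)$ converges to (3) for all $z$.

We use finitely many weakly joined pools. Fix limiting weights $\pi_c>0$ and numbers $t_{cc'}=t_{c'c}\ge0$. For each ordered pair $c\ne c'$, take $\lfloor t_{cc'}\sqrt n/\epsilon^*\rfloor$ *bridge* nodes with $b-1$ sockets in $c$ and one in $c'$. Every other node has all its sockets in one pool.

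**Lemma 5.** Let $G_c$ be independent standard Gaussian variables. Starting with no pool cleared, repeatedly clear any pool $c$ such that

$$z<\frac{\alpha G_c}{\sqrt{\pi_c}}+\frac1{\pi_c}\sum_{c'\text{ cleared}}t_{cc'}.\tag{14}$$

Then $P_B(\epsilon^*+z/\sqrt n)$ converges to the probability that some pool is never cleared.

*Proof.* Run Stage I. Consider a later moment at which $y_c=y^*+O(\rho)$, and every other pool either has $y_{c'}=y^*+O(\rho)$ or has $y_{c'}\le\rho$. Call the latter pools cleared, and let $s_c$ be the last term of (14).

Write the fraction of erasures among the non-bridge nodes of $c$ as $\epsilon+X_c/\sqrt{\pi_cn}$. A shot at $c$ selects such a node with probability $1-O(n^{-1/2})$. So, for this type, the ratio $V_v/y_v$ changes only by $o_P(\sqrt n)$. Applying Lemma 1(b) to the bridges, we obtain

$$\frac{x_c}{y_c^{b-1}}=\epsilon^*+\frac{z+X_c/\sqrt{\pi_c}-s_c+O(\rho)+o_P(1)}{\sqrt n}.$$

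Pool $c$ has a check node of degree one exactly when $y_c>H_c/(N_cx_c)$. By (5) and Doob's inequality, (8) remains valid at all such moments with an additional error $O_P(\sqrt\rho)$. Put $Y_c:=(\epsilon^*\sqrt b/\mu)W_c[h_{x^*+\rho}]$. Using (1), the condition becomes

$$\sqrt n\Big(\frac{g^{-1}(y_c)}{y_c^{b-1}}-\epsilon^*\Big)>z+\frac{X_c+Y_c}{\sqrt{\pi_c}}-s_c+O_P(\sqrt\rho).\tag{15}$$

The left side is nonnegative, and it is $o(1)$ at a shot that would cross $y^*$. As $n\to\infty$ and then $\rho\to0$, the variables $-(X_c+Y_c)/\alpha$ converge to independent standard Gaussians by Lemma 2. Ties in the finitely many inequalities (14) have probability zero.

If (14) holds for $c$, then (15) lets us run this pool through the neighborhood of $y^*$. By (6) and (7), we can then continue until $y_c\le\rho$. If (14) fails for all remaining pools, none of them can be the first to cross $y^*$, and decoding fails.

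If all pools are cleared, at most $\rho n$ nodes remain. Expose the $bs$ edges of a set of $s\le\rho n$ nodes one at a time. For a stopping set, at least half of them must reach a check node already reached, and each does so with probability $O(s/n)$. The expected number of such stopping sets is at most

$$\sum_{1\le s\le\rho n}\binom ns2^{bs}(Cs/n)^{bs/2}.$$

This is $o(1)$ for small $\rho$, because $b\ge3$. So decoding succeeds with probability tending to one. ∎

*Proof of Theorem 2.* First let $S$ take real values $s_1>\dots>s_r$ with positive probabilities $q_1,\dots,q_r$. Put $p_j:=q_j/(q_j+\dots+q_r)$ for $j<r$, and take $p_r<1$ close to 1. Choose integers $k_j$ and numbers $v_j>0$ with $1-(1-Q(v_j))^{k_j}=p_j$. For a large constant $Z$, we use three kinds of pools.

- *Relays* $j=1,\dots,r$ have weights $\pi_j=4^{-j}Z^{-3/2}$. They are joined by $t_{j,j+1}=2\pi_{j+1}Z$.
- Relay $j$ has $k_j$ private *triggers*, each of weight $(\alpha v_j/Z)^2$. Each is joined to the relay with $t=2\pi_jZ$.
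- The *main pool* 0 has the remaining weight $1-O(Z^{-3/2})$. We put $t_{0j}=s_j-s_{j+1}$ for $j<r$, and $t_{0r}=Z+s_r$.

All other $t_{cc'}$ are zero. Apply (14) with $Z+z$ in place of $z$, and let $Z\to\infty$.

A trigger of relay $j$ clears by itself with probability tending to $Q(v_j)$. The Gaussian term of a relay is $O_P(Z^{3/4})$. Relay $j$ receives $2Z$ from a cleared trigger or from relay $j-1$, but only $Z/2$ from relay $j+1$. Hence, without the main pool, the cleared relays are exactly $J,\dots,r$, where $J$ is the first relay with a trigger that clears by itself.

The law of $s_J$ is that of $S$, up to an error $1-p_r$. The main pool receives $Z+s_J+o(1)$. In the limit, it therefore clears exactly when $z<\alpha G_0+s_J$. If it clears, every relay and then every trigger receives an amount of order at least $Z^{3/2}$ and clears too. The failure probability thus tends to (3) as $Z\to\infty$ and $p_r\to1$.

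Finitely supported real laws are dense among the laws on $[-\infty,\infty]$. Choose a sequence of such constructions that approximates $S$. Take $n$ large enough for each construction, and put $\epsilon_n:=\epsilon^*+Z/\sqrt n$. The resulting sequence is admissible, has $\epsilon_n\to\epsilon^*$, and converges to (3) at every rational $z$. Monotonicity of $P_B$ and continuity of (3) give convergence at every $z$. ∎

## V. Conclusion and Future Work

For admissible structured $(b,d)$-regular ensembles with $b,d\ge3$, we have shown that the limiting block erasure curves at the threshold are exactly the mixtures of translates of the unstructured Gaussian curve. In particular, the scaling parameter obtained from covariance evolution in [5] is the smallest possible in this class.

The theorems do not cover individual codes, pools of size $O(\log n)$, or protograph ensembles in which one check node takes its edges from several independent permutations. Whether the same bound holds in those cases is left for future work.
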